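# THE P₂-PROPERTY, REGULARIZATION, AND MONOTONICITY ON A HYPERPLANE IN SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Parthasarathy, Sampangi Raman, and Sriparna (2002) proved that a strongly monotone linear transformation $L$ on the real symmetric matrices has the $P_2$-property, and asked about the converse. The converse fails in general. We show that it is nearly restored by either of two requirements whose analogues hold for every P-matrix. Suppose that $X\mapsto L(X)+AXA$ has the $P_2$-property for every symmetric positive definite $A$, or that the variational inequality defined by $L$ has a unique solution on every matrix interval, for every constant term. Then $L$ is monotone on a hyperplane. The hyperplane cannot be replaced by the whole space. We also determine the largest class of $P_2$-transformations that is closed under congruence and Tikhonov regularization. Finally, under either requirement, the interval problem can be solved to gap $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

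## 1. Introduction.

Write $S^n$ for the real symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a linear $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for $X$ with

$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad \langle X,Y\rangle=0 .$$

Given an upper bound $U\succ0$, the interval problem VI$(L,Q,U)$ asks for $X$ in $[0,U]=\{Z:0\preceq Z\preceq U\}$ with

$$\langle L(X)+Q,\,Z-X\rangle\ge0\quad\text{for all } Z\in[0,U].$$

Gowda and Song (2000) proposed the $P_2$- and GUS-properties as semidefinite versions of the P-matrix condition. Parthasarathy et al. (2002) showed that strong monotonicity implies the $P_2$-property. They proved the converse for Lyapunov transformations and for $M_A(X)=AXA^T$ with $A$ symmetric, and left the general case open. It follows from Gowda, Song, and Ravindran (2003) that the converse fails for nonsymmetric $A$; see Example 1.

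Behind their question is a broader one: does the semidefinite cone support a nonmonotone theory comparable to that of P-matrices? Two facts are central to that theory. A P-matrix remains one when a positive diagonal matrix is added, and it gives unique solutions on every box. Regularization methods rest on these facts (Facchinei and Kanzow 1999, Facchinei and Pang 2003). They require almost no monotonicity, since the symmetric part of a P-matrix can have all but one of its eigenvalues negative.

We prove that the semidefinite case lies at the opposite extreme. The maps $M_A$ with $A\succ0$ play the role of positive diagonal matrices: they are the maps congruent to the identity. If $L+M_A$ has the $P_2$-property for all $A\succ0$, or if all interval problems for $L$ are uniquely solvable, then the symmetric part of $L$ has **at most one** negative eigenvalue, out of $n(n+1)/2$ (Theorem 3). One negative eigenvalue does occur for every $n\ge2$.

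The closest earlier work gives sufficient conditions for algorithms to apply. The Cartesian P- and $P_0$-properties of Chen and Qi (2006), and the Cartesian $P_*(\kappa)$-property (see Lesaja et al. 2012), assume monotonicity outright when there is a single block. Chua and Yi (2010) use a uniform nonsingularity condition involving nonnegative entrywise multipliers in orthonormal bases. Our result is a necessary condition, and it shows that the Cartesian assumption is close to unavoidable if regularization is to work in all coordinates (Theorem 7).

There is also an algorithmic consequence. No polynomial algorithm is known for the P-matrix problem, and interior-point bounds for it grow with the handicap, which can be exponentially large (Ma, Végh, and Vladu 2026). For the transformations above, Theorem 8 solves the interval problem to any prescribed gap in polynomial time, with no such parameter.

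### 1.1. Preliminaries.

We use the Frobenius norm on $S^n$ and the induced operator norm. The identity transformation is $\mathrm{Id}$, the adjoint of $L$ is $L^*$, and $q_L(X)=\langle X,L(X)\rangle$. The numbers of positive and negative eigenvalues of $X$ are $n_+(X)$ and $n_-(X)$. The symbols $\succeq$ and $\succ$ always include symmetry.

**Definition 1.** The transformation $L$

1. is *monotone* (*strongly monotone*) on a set if $q_L(X)\ge0$ ($>0$) for all nonzero $X$ in that set;
2. has the *GUS-property* if SDLCP$(L,Q)$ has exactly one solution for every $Q$;
3. has the *$P_2$-property* if $X,Y\succeq0$ and $(X-Y)L(X-Y)(X+Y)\preceq0$ imply $X=Y$;
4. is *regularizable* if $L+M_A$ has the $P_2$-property for every $A\succ0$.

Example 2 of Parthasarathy et al. (2002) applies the inequality in item 3 to the quadratic form of a nonsymmetric product. That reading gives a stronger property, so the necessary conditions proved below hold for it too.

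**Definition 2.** A matrix $X\in S^n$ is *balanced* if $n_+(X)\le n/2$ and $n_-(X)\le n/2$.

For an $n\times r$ matrix $G$ of rank $r$, the *compression* $L_G:S^r\to S^r$ is

$$L_G(Z)=G^TL(GZG^T)G.$$

When $r=n$ we call $L_G$ *congruent* to $L$, and its determinant has the same sign as that of $L$. Congruence preserves the $P_2$-property, by substitution in the definition. Note that

$$(L+M_A)_G=L_G+M_{G^TAG},\qquad q_{L_G}(Z)=q_L(GZG^T),$$

and that $M_A$ is self-adjoint and strongly monotone when $A\succ0$.

We need the following standard facts.

(F1) Let $N$ be a square matrix and let $D(t)$ be diagonal. Suppose that $d_j(t)\to\infty$ for $j\in J$, while the remaining entries converge to those of a diagonal matrix $D_0$. Then $\det(N+D(t))/\prod_{j\in J}d_j(t)\to\det(N_0+D_0)$, where $N_0$ is obtained by deleting the rows and columns in $J$.

(F2) Every real square matrix is orthogonally similar to one with constant diagonal. (Apply Horn (1954) to its symmetric part.)

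(F3) Two symmetric positive definite matrices can be diagonalized by one congruence.

(F4) Let $X,H\in S^n$ with $n_+(X)\ge1$. If $w^TXw\ge0$ implies $w^THw\ge0$, then $H\succeq\lambda X$ for some $\lambda\ge0$. This is the S-lemma; see Pólik and Terlaky (2007).

We apply (F1) in the orthonormal basis $E_{jj}$, $(E_{jl}+E_{lj})/\sqrt2$ of $S^n$. If $A=\operatorname{diag}(a_j)$, then $M_A$ is diagonal in this basis, with entries $a_ja_l$ for $j\le l$.

**Theorem 1** (Gowda and Song 2000; Gowda, Song, and Ravindran 2003). *The $P_2$-property implies the GUS-property. If $A\in R^{n\times n}$ satisfies $x^TAx>0$ for all $x\ne0$, then $M_A$ has the $P_2$-property.*

**Theorem 2** (Fiedler and Pták 1966). *If all principal minors of $N$ are nonnegative, then $N+D$ is nonsingular for every positive diagonal matrix $D$.*

## 2. Main results.

The $P_2$-property alone allows many negative directions.

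**Example 1.** Let $n=2m$, $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$, and $A=I+2J$. By Theorem 1, $M_A$ has the $P_2$-property. If $X=\begin{bmatrix}P&R\\R&-P\end{bmatrix}$ with $P,R\in S^m$, then $JXJ^T=-X$, and so $\langle X,M_A(X)\rangle=-3\|X\|^2$. These matrices form a subspace of dimension $m(m+1)$, which is more than half of $\dim S^n$.

Both of our hypotheses will be reduced to the condition

$$\det(L+M_A+M_B)\ge0\quad\text{for all }A,B\succ0. \tag{D}$$

**Lemma 1.** *Let $X\in S^n$ and $A,B\succ0$. For each of the following problems there are $Q_1,Q_2$ and corresponding solutions $X_1,X_2$ such that*

$$X_1-X_2=X,\qquad Q_1-Q_2=-(L+M_A+M_B)(X):$$

(a) *SDLCP$(L+M_A,\cdot)$;*

(b) *VI$(L,\cdot,U)$, for a suitable $U\succ0$.*

**Proof.** Write $Z=B^{1/2}XB^{1/2}=Z_+-Z_-$ as the difference of its positive and negative parts, and let $\Pi$ be the orthogonal projection onto $\ker Z$. Put

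$$X_1=B^{-1/2}(Z_++\Pi)B^{-1/2},\qquad Y_1=B^{1/2}Z_-B^{1/2},$$
$$X_2=B^{-1/2}(Z_-+\Pi)B^{-1/2},\qquad Y_2=B^{1/2}Z_+B^{1/2}.$$

These matrices are positive semidefinite, and

$$\langle X_i,Y_i\rangle=0,\qquad X_1-X_2=X,\qquad Y_1-Y_2=-BXB,\qquad X_1+X_2\succ0 .$$

Taking $Q_i=Y_i-(L+M_A)(X_i)$ proves (a).

For (b), repeat the construction with $(-X,A)$ in place of $(X,B)$. This gives $X_i',Y_i'$ with $X_1'-X_2'=-X$ and $Y_1'-Y_2'=AXA$. Let $U=X_1+X_1'=X_2+X_2'$. Then $2U\succeq X_1+X_2\succ0$ and $X_i\in[0,U]$. Put $Q_i=Y_i-Y_i'-L(X_i)$. For $W\in[0,U]$,

$$\langle L(X_i)+Q_i,W-X_i\rangle=\langle Y_i,W\rangle+\langle Y_i',U-W\rangle\ge0 .$$

Thus $X_i$ solves VI$(L,Q_i,U)$, and $Q_1-Q_2$ has the stated value. □

The next lemma uses $M_A$ and $M_B$, with opposite scalings, to isolate a set of off-diagonal positions.

**Lemma 2.** *Suppose that $L$ satisfies* (D). *Let $u_1,v_1,\dots,u_k,v_k\in R^n$ be linearly independent, and put $F_i=u_iv_i^T+v_iu_i^T$. Then all principal minors of $N=(\langle F_i,L(F_j)\rangle)_{i,j=1}^k$ are nonnegative.*

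**Proof.** The hypothesis passes to subfamilies of the pairs $(u_i,v_i)$, so it suffices to prove $\det N\ge0$. Choose an invertible $G$ whose first columns are $u_1,v_1,\dots,u_k,v_k$. Then $L_G$ satisfies (D), and its principal submatrix on the positions $(1,2),(3,4),\dots,(2k-1,2k)$ is $N/2$. Set

$$(\alpha_1,\dots,\alpha_n)=(1,-1,2,-2,\dots,k,-k,\ k+1,\dots,k+1),$$
$$A=\operatorname{diag}(t^{3\alpha_j-1}),\qquad B=\operatorname{diag}(t^{-3\alpha_j-1}).$$

The diagonal entry of $M_A+M_B$ at position $(j,l)$, $j\le l$, is

$$t^{-2}\left(t^{3(\alpha_j+\alpha_l)}+t^{-3(\alpha_j+\alpha_l)}\right).$$

As $t\to\infty$, this tends to $0$ if $\alpha_j+\alpha_l=0$, and to $\infty$ otherwise. The first case occurs exactly at the $k$ positions listed above. By (D) and (F1), $\det(N/2)\ge0$. □

**Theorem 3.** *Suppose that one of the following holds:*

(i) *$L+M_A$ has the $P_2$-property for every $A\succ0$;*

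(ii) *$L+M_A$ has the GUS-property for every $A\succ0$;*

(iii) *VI$(L,Q,U)$ has a unique solution for every $Q$ and every $U\succ0$;*

(iv) *$L$ satisfies* (D).

*Then $q_L(X)\ge0$ for every balanced $X$, and $L+L^*$ has at most one negative eigenvalue, counted with multiplicity. Hence there is a hyperplane of $S^n$ on which $L$ is monotone and every $L+M_A$, $A\succ0$, is strongly monotone.*

**Proof.** By Theorem 1, (i) implies (ii). By Lemma 1, each of (ii) and (iii) implies that $L+M_A+M_B$ is nonsingular for all $A,B\succ0$. The set of such pairs is connected, and the determinant is positive when $A=B=tI$ with $t$ large. So (D) holds in every case.

There is nothing to prove for $n=1$. Let $n\ge2$ and $m=\lfloor n/2\rfloor$. Perturbing zero eigenvalues shows that every balanced matrix is a limit of matrices with $n_+=n_-=m$. We may therefore assume that

$$X=\sum_{i=1}^m(a_ia_i^T-b_ib_i^T)$$

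with $2m$ linearly independent vectors. Let $\mathbf U$ and $\mathbf V$ have columns $u_i=(a_i+b_i)/\sqrt2$ and $v_i=(a_i-b_i)/\sqrt2$. Then

$$X=\mathbf U\mathbf V^T+\mathbf V\mathbf U^T=\sum_{i=1}^mF_i,\qquad F_i=u_iv_i^T+v_iu_i^T .$$

Replacing $(\mathbf U,\mathbf V)$ by $(\mathbf UO,\mathbf VO)$ with $O$ orthogonal preserves $X$ and the independence of the columns. By (F2), we can thus arrange that $\mathbf U^TL(X)\mathbf V$ has constant diagonal. The numbers $\langle F_i,L(X)\rangle=2u_i^TL(X)v_i$ are then equal, and their sum is $q_L(X)$. With $N$ as in Lemma 2 and $e=(1,\dots,1)^T$, this says that

$$Ne=\frac{q_L(X)}{m}\,e .$$

By Lemma 2 and Theorem 2, $N$ has no negative eigenvalue. Hence $q_L(X)\ge0$.

Now suppose that $q_L$ is negative definite on a two-dimensional subspace. The unit circle of that subspace contains no balanced matrix. It is therefore covered by the disjoint open sets $\{n_+>n/2\}$ and $\{n_->n/2\}$. It meets both sets, because $X\mapsto-X$ exchanges them. This contradicts the connectedness of the circle.

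Thus $L+L^*$ has at most one negative eigenvalue. For the hyperplane, take the orthogonal complement of an eigenvector for its least eigenvalue. □

**Remark.** Every matrix of rank at most $n/2$ is balanced. Under the hypotheses of Theorem 3, all compressions of order at most $n/2$ are therefore monotone. Also, the $P_2$-transformation of Example 1 satisfies none of (i)–(iv).

Parthasarathy et al. (2002) showed that the GUS-property is weaker than the $P_2$-property. Theorem 3 lets us show that the difference disappears when they are required of every $L+M_A$. We use the normalization of $X+Y$ from the proof of their Theorem 4; see also Gowda, Song, and Ravindran (2003).

**Lemma 3.** *If $L$ does not have the $P_2$-property, there are a compression $L_G$, a nonsingular diagonal $\Delta$, and a diagonal $C\succeq0$ such that $L_G(\Delta)=-C\Delta C$.*

**Proof.** Let $X\ne Y$ violate the property. Write $X+Y=HH^T$ with $H$ of full column rank. Since $0\preceq X,Y\preceq X+Y$, we have $X-Y=HDH^T$ for a symmetric $D\ne0$. Then

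$$(X-Y)L(X-Y)(X+Y)=H\,[D\,L_H(D)]\,H^T .$$

So $DL_H(D)$ is symmetric and negative semidefinite, and $D$ and $L_H(D)$ have a common orthonormal eigenbasis. Let $O$ consist of the basis vectors on which $D$ is nonzero. Put $G=HO$ and $\Delta=O^TDO$. Then $L_G(\Delta)=O^TL_H(D)O$ is diagonal and $\Delta L_G(\Delta)\preceq0$. Take $C=(-\Delta^{-1}L_G(\Delta))^{1/2}$. □

**Theorem 4.** *The following are equivalent:*

(i) *$L$ is regularizable;*

(ii) *$L+M_A$ has the GUS-property for every $A\succ0$;*

(iii) *$L+M_A+M_B$ is nonsingular for all $A,B\succ0$;*

(iv) *$L$ satisfies* (D).

**Proof.** The implications (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) were shown in the proof of Theorem 3.

(iv) ⇒ (iii). Suppose that $T=L+M_A+M_B$ is singular. The form $q_L$ is negative definite on $\ker T$ and on $\ker T^*$. By Theorem 3, these kernels are lines, spanned by unbalanced matrices $X$ and $X'$ respectively. After changing signs, $n_+(X)>n/2$ and $n_+(X')>n/2$.

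As a function of $A$, the determinant of $T$ is at an interior minimum, so its derivative vanishes. The adjugate of $T$ is a nonzero multiple of $Z\mapsto\langle X',Z\rangle X$. Hence

$$\langle X',HXA+AXH\rangle=0\quad\text{for all }H\in S^n,$$

that is, $XAX'+X'AX=0$. Thus $P=A^{1/2}XA^{1/2}$ and $P'=A^{1/2}X'A^{1/2}$ anticommute. If $Px=\lambda x$ and $Py=\mu y$, then $(\lambda+\mu)x^TP'y=0$. The form of $P'$ therefore vanishes on the positive spectral subspace of $P$, which has dimension greater than $n/2$. This contradicts $n_+(P')>n/2$.

(iv) ⇒ (i). We first check that every compression $L_G$ satisfies (D). Let $A_0,B_0\succ0$ have order $r$. By (F3), after multiplying $G$ on the right by an invertible matrix, we may assume that both are diagonal. Complete $G$ to an invertible $\bar G$, and apply (D) to $L_{\bar G}$ with $A_0\oplus tI$ and $B_0\oplus tI$. Letting $t\to\infty$ in (F1) gives $\det(L_G+M_{A_0}+M_{B_0})\ge0$. By the preceding implication, every compression satisfies (iii).

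Suppose that $L+M_A$ lacks the $P_2$-property for some $A\succ0$. By Lemma 3, some $L_G+M_{A'}+M_C$ is singular, where $A'=G^TAG\succ0$ and $C\succeq0$. For small $\theta>0$, the matrices

$$A_0=A'\cos\theta-C\sin\theta,\qquad B_0=A'\sin\theta+C\cos\theta$$

are positive definite. The cross terms cancel, so $M_{A_0}+M_{B_0}=M_{A'}+M_C$. This contradicts (iii) for $L_G$. □

By (iv), the regularizable transformations form a closed set, as the $P_0$-matrices do. Its interior consists of the transformations that are uniformly well posed on intervals.

**Theorem 5.** *For $\rho>0$, the following are equivalent:*

(i) *every $L'$ with $\|L'-L\|<\rho$ is regularizable;*

(ii) *$\rho\|X_1-X_2\|\le\|Q_1-Q_2\|$ whenever $U\succ0$ and $X_i$ solves VI$(L,Q_i,U)$, $i=1,2$.*

*If they hold, then $L$ has the $P_2$-property and is strongly monotone on a hyperplane.*

**Proof.** The least singular value of an operator is its distance from singularity. By Theorem 4, (i) is therefore equivalent to

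$$\|(L+M_A+M_B)(X)\|\ge\rho\|X\|\quad\text{for all }X\text{ and all }A,B\succ0. \tag{1}$$

Lemma 1(b) shows that (ii) implies (1).

Conversely, assume (1). Given $P,P'\succ0$, write $P=G\Lambda G^T$ and $P'=G\Lambda'G^T$ with $\Lambda,\Lambda'$ diagonal. Then

$$P'^{-1}-P^{-1}=W(P-P')W,\qquad W=G^{-T}(\Lambda\Lambda')^{-1/2}G^{-1}\succ0. \tag{2}$$

Let $\phi(Z)=-\log\det Z-\log\det(U-Z)$ and $N_i=-L(X_i)-Q_i$. Since $X_i$ is a solution, it is the projection of $X_i+N_i$ onto $[0,U]$. The minimizer $Z_i^\mu$ of

$$\tfrac12\|Z-X_i-N_i\|^2+\mu\phi(Z)$$

therefore tends to $X_i$ as $\mu\downarrow0$, and $\mu\nabla\phi(Z_i^\mu)=X_i+N_i-Z_i^\mu\to N_i$. Apply (2) to both terms of $\nabla\phi(Z)=-Z^{-1}+(U-Z)^{-1}$. This gives

$$\mu\nabla\phi(Z_1^\mu)-\mu\nabla\phi(Z_2^\mu)=(M_A+M_B)(Z_1^\mu-Z_2^\mu)$$

for some $A,B\succ0$ depending on $\mu$. Using (1) and passing to the limit,

$$\rho\|X_1-X_2\|\le\|L(X_1-X_2)+N_1-N_2\|=\|Q_1-Q_2\|.$$

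For the last assertion, write $L=(L-\tfrac\rho2\mathrm{Id})+\tfrac\rho2\mathrm{Id}$ and apply the definition of regularizability and Theorem 3. □

The exceptional direction and the threshold $n/2$ in Theorem 3 are both needed, even under the hypotheses of Theorem 5.

**Proposition 1.** *Let $n\ge2$, and let $X_0$ be an unbalanced matrix that is either definite or indefinite. Then some $L$ in the interior of the set of regularizable transformations has $q_L(X_0)<0$.*

**Proof.** We may assume that $\|X_0\|=1$ and $n_+(X_0)>n/2$. Choose $Y_0$ orthogonal to $X_0$, with $Y_0\succ0$ if $X_0$ is indefinite and $Y_0$ indefinite if $X_0\succ0$. Define

$$L_0(X)=X-\langle X,X_0\rangle X_0+\langle X,X_0\rangle Y_0-\langle X,Y_0\rangle X_0 .$$

Then $L_0(X_0)=Y_0$ and $q_{L_0}(X)=\|X\|^2-\langle X,X_0\rangle^2$. It suffices to show that $L_0$ is an interior point, since we can then take $L=L_0-\varepsilon\,\mathrm{Id}$.

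If it is not, Theorem 4 gives $L_k\to L_0$, unit matrices $X_k$, and $A_k,B_k\succ0$ with

$$L_k(X_k)=-A_kX_kA_k-B_kX_kB_k .$$

Since $q_{L_k}(X_k)<0$, after changing signs we have $X_k\to X_0$ and $L_k(X_k)\to Y_0$. If $X_0\succ0$, then $L_k(X_k)\prec0$ for large $k$, contrary to the choice of $Y_0$.

If $X_0$ is indefinite, then for large $k$ both $A_kX_kA_k$ and $B_kX_kB_k$ are positive definite on subspaces of dimension greater than $n/2$. These subspaces share a nonzero vector. Thus $L_k(X_k)$ has a negative eigenvalue, which contradicts $Y_0\succ0$. □

If regularization may be repeated, there is an exact description. Let $\mathcal T$ be the class of $P_2$-transformations that are monotone on the set of matrices that are neither positive nor negative definite.

**Theorem 6.** *$\mathcal T$ is the largest class of $P_2$-transformations on $S^n$ that is closed under congruence and under $L\mapsto L+t\,\mathrm{Id}$, $t>0$.*

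**Proof.** The class $\mathcal T$ is closed under congruence. Let $L\in\mathcal T$ and $L'=L+t\,\mathrm{Id}$. Since $q_{L'}\ge q_L$, we only need to check the $P_2$-property of $L'$.

If it fails, Lemma 3 gives $D=G\Delta G^T\ne0$ with $L'_G(\Delta)=-C\Delta C$. Then $q_{L'}(D)\le0$, so $q_L(D)<0$ and $D$ is definite. In particular, $G$ is invertible. After a change of sign, $D\succ0$ and $L'(D)\preceq0$. Hence $DL(D)D\preceq0$, contradicting the $P_2$-property of $L$.

Conversely, let $L$ belong to a class with the stated properties. Since

$$(L_G+\mathrm{Id})_{G^{-1}}=L+M_{(GG^T)^{-1}},$$

the class is closed under adding $M_A$ for any $A\succ0$. Consequently $L+M_{A_1}+\dots+M_{A_k}$ is nonsingular for all $k\ge1$ and $A_j\succ0$, because a nonzero kernel element would violate the $P_2$-property.

Fix an indefinite $X$, and let $\mathcal K$ be the convex cone of all sums $\sum_{j=1}^kA_jXA_j$ with $k\ge1$ and $A_j\succ0$. Let $H$ belong to its dual cone. Letting $A\to ww^T$ gives

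$$(w^THw)(w^TXw)\ge0\quad\text{for all }w.$$

Since $X$ is indefinite, each $w$ with $w^TXw=0$ is a limit of vectors on which this form is positive, and also of vectors on which it is negative. Thus (F4) applies to $(X,H)$ and to $(-X,-H)$. It yields $\lambda X\preceq H\preceq\lambda'X$ with $\lambda,\lambda'\ge0$. Indefiniteness forces $\lambda=\lambda'$, so $H=\lambda X$.

It follows that the closure of $\mathcal K$ contains the half-space $\{Z:\langle X,Z\rangle\ge0\}$. By convexity, $\mathcal K$ contains the interior of that half-space. But $-L(X)\notin\mathcal K$, by the nonsingularity above. Hence $q_L(X)\ge0$. The inequality extends to singular semidefinite matrices by continuity. □

**Example 2.** For $t>2$, define $L$ on $S^2$ by

$$L(X)=\begin{bmatrix}x_{11}-tx_{22}&tx_{12}/2\\ tx_{12}/2&x_{22}\end{bmatrix}.$$

Then $q_L(X)=x_{11}^2+x_{22}^2-t\det X$. Thus $q_L(I)<0$, while $q_L(X)>0$ for every nonzero $X$ that is not definite.

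Suppose that $X\ne Y$ violate the $P_2$-property, in either reading. In the notation of the proof of Lemma 3, $DL_H(D)$ has a nonpositive quadratic form. Taking the trace gives $q_L(X-Y)\le0$, so we may assume that $X-Y\succ0$. Then $H$ is invertible and $D\succ0$, so the eigenvalues of $DL_H(D)$ are real and nonpositive. Hence $L(X-Y)\preceq0$. This is impossible, because its $(2,2)$ entry is positive.

So $L$ is a nonmonotone member of $\mathcal T$, and it answers the question of Parthasarathy et al. in the negative under both readings.

We next consider several blocks. Let $V=S^{n_1}\times\dots\times S^{n_p}$, with the product cone and with $M_A$ acting blockwise. A transformation $L$ on $V$ has the Cartesian $P_0$-property if every $X\ne0$ satisfies

$$X_\nu\ne0\ \text{ and }\ \langle X_\nu,L(X)_\nu\rangle\ge0\quad\text{for some }\nu. \tag{3}$$

**Theorem 7.** *Suppose that $L+M_A$ has the GUS-property on $V$ for every positive definite $A\in V$. Then* (3) *holds for every $X\ne0$ each of whose blocks is balanced or of order one.*

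**Proof.** Lemma 1(a), applied blockwise, gives (D) for positive definite $A,B\in V$, as before. Suppose that (3) fails at $X$. Failure persists under small changes of the nonzero blocks. We may therefore decompose each nonzero block of order at least two as in the proof of Theorem 3, with equal pairings against $L(X)_\nu$. Regard each nonzero scalar block as a single term. Altogether,

$$X=\sum_iF_i,\qquad \langle F_i,L(X)\rangle<0\ \text{ for every } i.$$

Given a subfamily of the $F_i$, make the construction of Lemma 2 in each block. Use the exponent $\alpha=0$ in a selected scalar block, and $\alpha_j=1$ throughout a block with no selected term. By (F1), the corresponding principal minor of $N=(\langle F_i,L(F_j)\rangle)$ is nonnegative. Every entry of $Ne$ is negative, however, so $(N+D)e=0$ for a positive diagonal $D$. This contradicts Theorem 2. □

We return to one block. A single negative direction can be handled by bisection, an idea used for rank-one bimatrix games by Adsul et al. (2021). Put

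$$\sigma(L)=\min\{\lambda_{\max}(X^{1/2}L(X)X^{1/2}):X\succeq0,\ \operatorname{tr}X=1\}.$$

If $L$ has the $P_2$-property, then $\sigma(L)>0$, by compactness and the case $Y=0$ of the definition.

**Theorem 8.** *Let $L$, $Q$, and $\varepsilon\in(0,1)$ be rational, and let $L$ satisfy one of the hypotheses of Theorem 3. Each of the following can be computed in time polynomial in the encoding length of the given data and $\log(1/\varepsilon)$.*

(a) *Given a rational $U\succ0$: a matrix $X\in[0,U]$ with*

$$\max_{Z\in[0,U]}\langle L(X)+Q,X-Z\rangle\le\varepsilon .$$

(b) *Given a rational $\sigma_0$ with $0<\sigma_0\le\min\{1,\sigma(L)\}$: a matrix $X\succeq0$ with*

$$L(X)+Q\succeq-\varepsilon I,\qquad |\langle X,L(X)+Q\rangle|\le\varepsilon .$$

**Proof.** In case (a), let $K=[0,U]$ and $\delta=\varepsilon$. In case (b), choose a rational $R\ge1+(1+\|Q\|)/\sigma_0$ of polynomial length, and let $K=\{X\succeq0:\operatorname{tr}X\le R\}$ and $\delta=\varepsilon/R$.

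Diagonalize $q_L$ by rational symmetric elimination. By Theorem 3, at most one coefficient is negative. Hence

$$L(X)=L_0(X)-d\,\langle W,X\rangle W,$$

where $L_0$ is monotone, $d\ge0$, $W\in S^n$, and all data are rational of polynomial length. For real $s$, define

$$\gamma_s(X)=\max_{Z\in K}\langle L_0(X)+Q-dsW,\ X-Z\rangle .$$

This function is convex in $X$. Its minimum on $K$ is zero, since a continuous variational inequality on a compact convex set has a solution. For $X\in K$, it is Lipschitz in $s$ with constant $c=d\|W\|\operatorname{diam}K$.

The body $K$ has a polynomial membership test and explicit inner and outer balls, and $\gamma_s$ can be evaluated to any precision by linear optimization over $K$. The ellipsoid method (Grötschel et al. 1988, §4.3) therefore finds, in polynomial time, a rational $X_s\in K$ with $\gamma_s(X_s)\le\delta/2$. Exact feasibility is obtained by moving its output slightly toward the center of the inner ball.

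Put $h(s)=\langle W,X_s\rangle-s$. Start from $s_\pm=\pm\beta$, where $\beta$ is a rational bound on $|\langle W,X\rangle|$ over $K$. Bisect, maintaining $h(s_-)\ge0\ge h(s_+)$, until $c(s_+-s_-)\le\delta/2$. This takes polynomially many steps. Choose a rational $\theta\in[0,1]$ with $\theta h(s_-)+(1-\theta)h(s_+)=0$, and set

$$X=\theta X_{s_-}+(1-\theta)X_{s_+},\qquad s=\theta s_-+(1-\theta)s_+ .$$

Then $s=\langle W,X\rangle$ and $\gamma_s(X_{s_\pm})\le\delta$. By convexity,

$$\max_{Z\in K}\langle L(X)+Q,X-Z\rangle=\gamma_s(X)\le\delta. \tag{4}$$

This proves (a).

For (b), let $Y=L(X)+Q$ and $\tau=\max\{0,-\lambda_{\min}(Y)\}$. Inequality (4) becomes

$$\langle Y+\tau I,X\rangle+\tau(R-\operatorname{tr}X)\le\delta,$$

and both terms on the left are nonnegative. Hence $X^{1/2}(Y+\tau I)X^{1/2}\preceq\delta I$, which gives

$$\sigma_0(\operatorname{tr}X)^2\le\delta+\|Q\|\operatorname{tr}X .$$

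It follows that $\operatorname{tr}X\le(1+\|Q\|)/\sigma_0\le R-1$. Therefore $\tau\le\delta$ and $-R\delta\le\langle X,Y\rangle\le\delta$. □

To summarize, the $P_2$-property does not imply strong monotonicity. If it is to survive every regularization $L+M_A$, however, or if uniqueness is to hold on every matrix interval, then at most one negative direction remains. This bound is sharp, and it leads to a polynomial algorithm for the interval problem.

Two questions are left open here. Does every regularizable transformation with the $P_2$-property give unique solutions on all intervals? Theorem 5 settles this in the interior of the class. And does Theorem 8(b) hold under the $P_2$-property alone?
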